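# The Minimax Regret of Contextual Bandits with Knapsacks, for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with knapsacks in their original, model-free form. Over $T$ rounds, with a budget $B$, a learner competes with the best mixture of policies from a class $\Pi$, whose value is $\mathrm{OPT}$. For $K$ actions and $N$ policies, the best known regret bound is of order $(1+\mathrm{OPT}/B)\sqrt{KT\ln N}$, and Li and Stoltz (2022) asked whether such rates are optimal. They are not: over large finite classes, the worst-case regret is of order $\sqrt{(\mathrm{OPT}/B)\,KT\ln N}$. We then determine the minimax regret of each individual finite class, up to factors polylogarithmic in $T$ and $N$. It equals that of a context-free problem with $s$ arms, where $s$ is the size of the largest star of $\Pi$ supported on $T/\max\{B,\mathrm{OPT}\}$ contexts. Finally, for a fixed and possibly infinite class, only three rates exist up to logarithms: $\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B$, then $\min\{\mathrm{OPT},\sqrt{T\,\mathrm{OPT}/B}\}$, then $\mathrm{OPT}$.

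## 1 Introduction and Literature Review

This article is about stochastic multi-armed bandits with two additional features. The first is side information: a context is revealed before each decision, and the learner competes with a class of policies mapping contexts to actions (Auer et al., 2002). The second is a set of $d$ resources, each available in quantity $B$. Badanidiyuru et al. (2013) introduced the latter feature under the name of *bandits with knapsacks*. They showed that with $K$ arms and no contexts, the optimal regret is, up to logarithmic factors,
$$\sqrt K\,\bigl(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B\bigr).\tag{1}$$
Our aim is to find the counterpart of (1) for *contextual bandits with knapsacks* [CBwK], where both features are present.

**Literature review on CBwK.** The problem was posed by Badanidiyuru et al. (2014) for an arbitrary class of $N$ policies. Their regret bound, as sharpened by Agrawal et al. (2016), is of order
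$$\bigl(1+\mathrm{OPT}/B\bigr)\sqrt{KT\ln(dTN)}.\tag{2}$$
They also showed that the regret can be of order $\mathrm{OPT}$ when $\mathrm{OPT}\le B\le\sqrt{KT}/2$.

Most later work models the rewards and costs, through linear functions (Agrawal and Devanur, 2016), conversions (Li and Stoltz, 2022), or regression oracles (Han et al., 2023; Slivkins et al., 2023; Sarkar and Sinha, 2026). Budgets of order $\sqrt T$ are handled by Chzhen et al. (2023) and Guo and Liu (2025). The minimax lower bounds of Han et al. (2023) concern budgets proportional to $T$.

Li and Stoltz (2022, Section 7) pointed out that no matching bounds were known for general triples $(T,B,\mathrm{OPT})$. They asked whether the rate $(\mathrm{OPT}/B)\sqrt T$ is optimal, given that it does not match (1). They also asked for the removal of finiteness assumptions on contexts and policies. We answer both questions for the model-free problem.

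**Tools we build on.** Our explicit policy prices the resources by multiplicative weights, as do Badanidiyuru et al. (2013) and Immorlica et al. (2019). It weighs policies by combining Exp4 (Auer et al., 2002) with the Prod update (Cesa-Bianchi et al., 2007). Discarding unlikely actions to obtain small-loss bounds goes back to Allenberg et al. (2006), and to Allen-Zhu et al. (2018) for contextual bandits. Our supermartingale argument is close to that of Neu (2015).

The class-dependent upper bound uses the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016) and minimax duality (Bubeck et al., 2015). Thresholded Thompson sampling appears in Bubeck and Sellke (2020). Our complexity measure is a variant of the star number of Hanneke and Yang (2015). Other variants were used for bandits without budgets by Foster et al. (2020) and Erez et al. (2024).

**Outline and main contributions.** Section 2 states the protocol and defines the star function $s_\Pi$ of a class. Section 3 describes an explicit policy.

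Our first contribution (Section 4) is the worst-case regret over large finite classes, up to universal constants. The factor $1+\mathrm{OPT}/B$ in (2) must be replaced by $\sqrt{\mathrm{OPT}/B}$.

Our second and main contribution (Section 5) holds class by class. Up to logarithmic factors, the minimax regret is given by (1) with $K$ replaced by $s_\Pi\bigl(\lceil T/\max\{B,\mathrm{OPT}\}\rceil\bigr)$. Section 6 extends this to infinite classes and derives the three possible rates. All proofs are in the appendices.

**Notation.** Vectors of costs and prices are in bold, and inequalities between vectors hold componentwise. We write $u_+=\max\{u,0\}$. The letters $c$ and $C$, without indices, denote positive universal constants that may change from line to line.

## 2 Learning Protocol and Complexity Measure

### 2.1 Learning Protocol and Objectives

The action set $\mathcal A$ consists of $K\ge1$ ordinary actions and a no-op action $a_{\rm null}$. The context set $\mathcal X$ is any measurable space whose singletons are measurable. An *instance* specifies a distribution $\nu$ on $\mathcal X$ and, for each $(x,a)$, the law of an outcome $(r,\boldsymbol c)\in[0,1]\times[0,1]^d$. The outcome of $a_{\rm null}$ is zero.

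> **Box A: CBwK with a policy class**
>
> **Known:** the sets $\mathcal A$ and $\mathcal X$; a class $\Pi$; a horizon $T\ge3$; a budget $B\in[1,T]$.
>
> **Unknown:** the instance.
>
> **For** $t=1,\dots,T$:
> 1. A fresh context $x_t\sim\nu$ is revealed.
> 2. The learner chooses $a_t\in\mathcal A$, possibly at random.
> 3. An outcome $(r_t,\boldsymbol c_t)$ is drawn from the law attached to $(x_t,a_t)$ and is revealed.
>
> **Goal:** make $\sum_t r_t$ large while keeping $\sum_t\boldsymbol c_t\le B\mathbf 1$.

**Benchmark.** The class $\Pi$ is a finite or countable set of measurable maps $\mathcal X\to\mathcal A$. It contains the null policy, which always plays $a_{\rm null}$. Let $r(\pi)$ and $\boldsymbol c(\pi)$ be the expected reward and costs of $\pi$ in one round, extended linearly to finite mixtures $Q$ of policies. We set
$$\mathrm{OPT}=\sup\bigl\{T\,r(Q):\ T\,\boldsymbol c(Q)\le B\mathbf 1\bigr\},\qquad R_T=\mathrm{OPT}-\sum_{t\le T}r_t .$$

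**Minimax regret.** An adaptive policy is *feasible* if it respects the budget almost surely on every instance. It need not follow the policies of $\Pi$. For $V\in[1,T]$, let
$$\mathfrak R(\Pi,T,B,V)=\inf_{\text{feasible adaptive policies}}\ \ \sup_{\text{instances with }\mathrm{OPT}\le V}\mathbb E[R_T].$$
Throughout, we use
$$b=\frac BT,\qquad k=\Bigl\lceil\frac{T}{\max\{B,V\}}\Bigr\rceil,\qquad W=\max\Bigl\{\sqrt V,\frac V{\sqrt B}\Bigr\}=\frac{V}{\sqrt{\min\{B,V\}}}.$$
With $\mathrm{OPT}=V$, the rate (1) is of order $W\sqrt K$. Also, $W\sqrt k$ is of order $\sqrt{TV/B}$.

### 2.2 The Star Function of a Policy Class

A *pair* is an element $e=(x,a)$ with $a\ne a_{\rm null}$. We write $e\in\pi$ when $\pi(x)=a$.

A *star* of size $n$ consists of pairs $e_1,\dots,e_n$ and policies $\pi_1,\dots,\pi_n\in\Pi$ such that
$$e_i\in\pi_j\iff i=j.$$
Let $s_\Pi(l)$ be the largest size of a star whose pairs involve at most $l$ distinct contexts, and let $s_\Pi(\infty)=\sup_l s_\Pi(l)$. If policies are viewed as sets of pairs, then $s_\Pi(\infty)$ is the star number of Hanneke and Yang (2015) with the center fixed at the empty set.

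The pairs of a star are distinct, and any subfamily of a star is a star. Hence
$$\min\{l,s_\Pi(\infty)\}\le s_\Pi(l)\le Kl\qquad\text{and}\qquad s_\Pi(ml)\le m\,s_\Pi(l).\tag{3}$$
Moreover, $s_\Pi(1)$ is the largest number of ordinary actions that $\Pi$ uses at a single context.

## 3 Description of an Explicit Adaptive Policy

Let $|\Pi|=N<\infty$. The policy maintains prices $\boldsymbol\lambda_t$ for the resources, with sum $\Lambda_t$, and weights $w_t$ on $\Pi$. The priced payoff $r_t-\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle$ lies in $[-\Lambda_t,1]$, and we measure it from the endpoint closest to zero.

When prices are low, the payoff thus becomes a gain, and every action receives some extra probability. When prices are high, it becomes a loss, and every action gives up some probability.

> **Box B: Prod with price-dependent exploration**
>
> **Parameters:** $\delta\in(0,1)$ and
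> $$\beta=\sqrt{\ln(dT)/B},\qquad b'=(1-4\beta)b,\qquad H=4(K+1)\ln(N^2T/\delta)/b.$$
> If $\beta>1/16$, always play $a_{\rm null}$.
>
> **Regimes** $j=4,5,\dots$: regime $j$ uses $\varepsilon_j=2^{-j}$ and $\eta_j=\varepsilon_jb/(4(K+1))$. It starts by resetting the weights $w_t$ to $1$. It ends once the reward collected since round 1 reaches $4^jH$.
>
> Set $\boldsymbol v_0=(\beta/d)\mathbf 1$. **At round** $t$, in regime $j$:
>
> *Phase 0.* If some cumulative cost exceeds $B-1$, play $a_{\rm null}$ until the end.
>
> *Phase 1 (prices).* Set $\boldsymbol\lambda_t=\dfrac{\boldsymbol v_{t-1}}{b\,(1+\|\boldsymbol v_{t-1}\|_1)}$, then $\Lambda_t=\|\boldsymbol\lambda_t\|_1$ and $\gamma_t=\eta_j(1+\Lambda_t)$.
>
> *Phase 2 (sampling).* Let $\zeta_t(a)$ be the fraction of the weight carried by the policies with $\pi(x_t)=a$.
> - If $\Lambda_t\le1$, set $\mu_t=-\Lambda_t$ and $p_t(a)\propto\zeta_t(a)+\gamma_t$.
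> - If $\Lambda_t>1$, set $\mu_t=1$ and $p_t(a)\propto(\zeta_t(a)-\gamma_t)_+$.
>
> Draw $a_t\sim p_t$ and set $y_t=r_t-\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle-\mu_t$.
>
> *Phase 3 (updates).* Multiply the weight of each $\pi$ with $\pi(x_t)=a_t$ by $1+\eta_jy_t/\zeta_t(a_t)$. For each $i$, set $v_{t,i}=v_{t-1,i}\bigl(1+\beta(c_{t,i}-b')\bigr)$.

**Computational complexity.** A round takes $O(N+K+d)$ operations. The policy needs no information on $\nu$ or on $\mathrm{OPT}$.

## 4 Analysis for a Worst-Case Policy Class

**Theorem 1.** *The policy of Box B is feasible. On every instance, with probability at least $1-\delta$,*
$$R_T\le84\sqrt{\frac{\mathrm{OPT}}B\,(K+1)\,T\ln\frac{N^2T}\delta}\;+\;16\,\mathrm{OPT}\sqrt{\frac{\ln(dT)}B}.$$

**Theorem 2.** *Let $1\le B,V\le T/32$ and $N>(KT)^4$. The supremum of $\mathfrak R(\Pi,T,B,V)$ over context sets and classes of $N$ policies lies within universal constant factors of*
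$$\min\Biggl\{V,\ \sqrt{\frac VB\,KT\ln N}+V\sqrt{\frac{\ln d}B}\Biggr\}.$$

The main term is smaller than (2) by a factor of $\sqrt{V/B}+\sqrt{B/V}$. In the range of Theorem 2, the regret is $o(V)$ exactly when
$$B\,V\gg KT\ln N\qquad\text{and}\qquad B\gg\ln d.$$
Thus there is no barrier at $B=\sqrt T$ as such: what matters is the product of budget and value. For example, if $V$ is proportional to $T$ and $B=\sqrt T$, then (2) is vacuous, whereas the regret grows as $T^{3/4}$.

**Proof sketch.** With a fixed $\varepsilon$, Phase 2 loses an $\varepsilon$-fraction of the rewards and of the priced budget $b\Lambda_t$, plus an additive term $H/\varepsilon$. Competing with a slightly shrunk optimal mixture cancels the terms in $\Lambda_t$. What remains is $\varepsilon\,\mathrm{OPT}+H/\varepsilon$, which the regimes balance (Appendix A).

For the lower bound, each policy acts on a random fraction of about $1/k$ of the contexts, and one hidden policy is slightly more efficient than the others. A given paid action agrees with the hidden policy with probability about $1/(Kk)$, while identifying that policy takes of order $\ln N$ units of information (Appendix C).

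## 5 Analysis for a Given Policy Class

**Theorem 3.** *Let $\Pi$ be any class of $N\ge3$ policies, let $1\le B,V\le T/32$, and let $s=s_\Pi(k)$. Then*
$$c\,\min\Biggl\{V,\ W\sqrt s+V\sqrt{\frac{\ln d}B}\Biggr\}\ \le\ \mathfrak R(\Pi,T,B,V)\ \le\ C\Biggl(W\sqrt{s\ln N}\,\ln^2T+V\sqrt{\frac{\ln d}B}\Biggr).$$
*The upper bound also holds for $N\le2$.*

Since $\mathfrak R\le V$, the two bounds match up to the factor $\sqrt{\ln N}\ln^2T$. With a single context and all $K$ arms, $s=K$ and we recover (1). At the other extreme, $s=Kk$ gives the rate of Theorem 2. The star function therefore explains the gap between the contextual and context-free rates.

The conversion model of Li and Stoltz (2022) is a special case of Box A, in which $\mathcal X$ is finite and $\Pi$ contains all maps. There $s\le K|\mathcal X|$. For fixed $K$ and $\mathcal X$, the context-free rate $W$ is thus achievable up to logarithms, and the factor $\sqrt T$ is unnecessary.

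### 5.1 Proof Sketch for Theorem 3

The lower bound hides one good pair among the pairs of a star (Appendix C). The upper bound (Appendix B) has four ingredients.

**First,** a combinatorial lemma holds for every distribution over $\Pi$. Roughly, the pairs used with probability at most $\theta$ carry only a fraction $O(\theta s)$ of the reward, once the reward per pair is suitably capped.

**Second,** by minimax duality, we may assume that the instance is drawn from a known prior. We represent the optimal mixture by $O(\ln T)$ hidden policies, each of entropy at most $\ln N$.

**Third,** we play each pair with the posterior probability that a hidden policy uses it, lowered by a threshold $\tau$. Any excess cost is then paid for by information about the hidden policies. The reward lost through thresholding is controlled by the lemma. Pairs above the cap are informative enough to pay for their own exploration.

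**Fourth,** summing over the rounds gives, up to logarithms, $\tau sV+\max\{1,V/B\}(\ln N)/\tau$. It remains to optimize $\tau$.

### 5.2 Discussion of the Main Technical Novelties

The lemma of the first step is what ties budgets to the combinatorics of $\Pi$. The number $k$ of contexts enters through the cap, as follows. Playing the most rewarding action with probability $b$ is always affordable. Either this rule already earns $V/T$ per round, or the total reward available per round is at most $k$ times $V/T$. In the latter case, a sample of $k$ contexts is enough to exhibit a star.

The argument is primal and uses no prices. All resources are controlled by the same information term, which is why $d$ only appears through a final concentration step.

The factor $\sqrt{\ln N}$ cannot be settled by $s$ alone. It is needed for the class of Theorem 2, while Theorem 4 below shows that it is not needed for $N$ nested policies.

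## 6 Extension to Infinite Policy Classes

A set of contexts is *shattered* if one can assign two distinct actions to each of them so that every choice between the two is realized by some $\pi\in\Pi$. The Natarajan dimension $D$ is the supremum of the sizes of shattered sets. At least one of the two actions at each context is ordinary, so a shattered set supports a star of the same size. Hence $D\le s_\Pi(\infty)$.

**Theorem 4.** *Let $\Pi$ be finite or countable, with at least three policies, and let $1\le B,V\le T/32$. The lower bound of Theorem 3 holds. If $D<\infty$, then*
$$\mathfrak R(\Pi,T,B,V)\le C\ln T\,\Bigl(W\sqrt{s_\Pi(k)\,D\ln(KT)}\,\ln^2T+V\sqrt{(\ln d)/B}\Bigr).$$
*Up to factors polylogarithmic in $T$ and constants depending only on $\Pi$, $K$ and $d$, the minimax regret is as follows.*

| Class | $\mathfrak R(\Pi,T,B,V)$ |
|---|---|
| $s_\Pi(\infty)<\infty$ | $\sqrt V+V/\sqrt B$ |
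| $s_\Pi(\infty)=\infty$ and $D<\infty$ | $\min\{V,\sqrt{TV/B}\}$ |
| $D=\infty$ | $V$ |

As an illustration, take $K=1$, so that a policy is the set of customers who receive an offer, and use rational parameters. Thresholds on a score fall in the first case. Intervals and half-planes fall in the second. Finite unions of intervals fall in the third. Thresholds and intervals both have dimension at most 2, yet their regrets differ by a power of $T$ under small budgets.

## 7 Future Work

*First,* the policy behind Theorem 3 comes from a minimax theorem and is given the bound $V$. An explicit version that adapts to $\mathrm{OPT}$, as Box B does, remains to be found.

*Second,* Box B enumerates $\Pi$, whereas the policy of Agrawal et al. (2016) only calls an optimization oracle. Recent oracle-efficient small-loss bounds without budgets (arXiv:2612.44162) may help to remove this drawback.

*Third,* we do not know which measure replaces $s_\Pi$ when costs are signed or when there is no no-op action.

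# Supplementary Material

Appendix A proves Theorem 1. Appendix B proves the upper bound of Theorem 3. Appendix C contains the lower bounds and completes Theorems 2 and 3. Appendix D proves Theorem 4.

## A Detailed Analysis of the Explicit Policy: Proof of Theorem 1

Phase 0 ensures feasibility. If $\beta>1/16$, the claimed bound is at least $\mathrm{OPT}$, so we assume $\beta\le1/16$.

Let $\rho^\star=\mathrm{OPT}/T$ and let $Q^\star$ be an optimal mixture. Let $t_0$ be the last round in which Phases 1–3 are run, and let $I_j$ be the set of rounds $t\le t_0$ in regime $j$.

### A.1 First Step: Prices

Let $S_t=\sum_{u\le t}\langle\boldsymbol\lambda_u,\boldsymbol c_u-b'\mathbf 1\rangle$. The update of $\boldsymbol v_t$ gives
$$\frac{1+\|\boldsymbol v_t\|_1}{1+\|\boldsymbol v_{t-1}\|_1}=1+\beta b\,\langle\boldsymbol\lambda_t,\boldsymbol c_t-b'\mathbf 1\rangle.$$
Taking logarithms, summing, and using $\|\boldsymbol v_0\|_1=\beta$, we get
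$$S_t\ge\frac{\ln(1+\|\boldsymbol v_t\|_1)}{\beta b}-\frac1b\ge-\frac1b.\tag{4}$$

Suppose that $t_0<T$. Then some resource $i$ has cumulative cost above $B-1$. We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $(c_{t,i}-b')^2\le c_{t,i}+b'$. Since $\ln(d/\beta)\le\beta^2B$ and $1\le\beta B$,
$$\frac{\ln v_{t_0,i}}\beta\ge-\beta B+(1-\beta)(B-1)-(1+\beta)b't_0\ge(1-4\beta)B-b't_0=b'(T-t_0).$$
Whether or not $t_0<T$, inequality (4) therefore yields
$$S_{t_0}\ge(1-4\beta)(T-t_0)-1/b.\tag{5}$$

### A.2 Second Step: One Regime

Fix $j$ and drop it from $\varepsilon_j$ and $\eta_j$. Since $b\Lambda_t\le1$, we have $(K+1)\gamma_t\le1/2$. Also, $\eta|y_t|\le\gamma_t$.

Let $F_t(\pi)$ be the factor applied to the weight of $\pi$ in round $t$. It is positive: either $y_t\ge0$, or $\Lambda_t>1$ and then $\zeta_t(a_t)>\gamma_t$. The total weight is multiplied by $1+\eta y_t$ if $\zeta_t(a_t)>0$. Otherwise it is unchanged, and $y_t\ge0$. Hence, for every $\pi$,
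$$\sum_{t\in I_j}\ln F_t(\pi)\le\ln N+\eta\sum_{t\in I_j}y_t.\tag{6}$$

Condition on the past and on $x_t$. Let $a=\pi(x_t)$, let $(r,\boldsymbol c)$ be an outcome drawn for $(x_t,a)$, and let $y=r-\langle\boldsymbol\lambda_t,\boldsymbol c\rangle-\mu_t$. Then
$$\mathbb E\bigl[1/F_t(\pi)\bigr]=1-\eta\,\mathbb E\Bigl[y\,\frac{p_t(a)}{\zeta_t(a)+\eta y}\Bigr],$$
where the ratio is read as $0$ if $p_t(a)=0$. There are two cases.

- If $\Lambda_t\le1$, then $y\ge0$ and the ratio is at least $1/(1+(K+1)\gamma_t)$. Moreover, $(1+\Lambda_t)|y|\le2(r+\Lambda_t)$.
- If $\Lambda_t>1$, then $y\le0$ and the ratio is at most $1/(1-(K+1)\gamma_t)$. Moreover, $(1+\Lambda_t)|y|\le2\Lambda_t(1+\langle\boldsymbol\lambda_t,\boldsymbol c\rangle)$.

In both cases, the quantity in the last expectation is at least
$$y-2(K+1)\gamma_t|y|=y-\frac{\varepsilon b}2(1+\Lambda_t)|y|\ge y-\varepsilon\bigl(r+\langle\boldsymbol\lambda_t,\boldsymbol c\rangle+b\Lambda_t\bigr).$$
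Integrating over $x_t$ gives $\mathbb E[1/F_t(\pi)\mid\text{past}]\le\exp(-\eta G_t(\pi))$, where
$$G_t(\pi)=(1-\varepsilon)r(\pi)-(1+\varepsilon)\langle\boldsymbol\lambda_t,\boldsymbol c(\pi)\rangle-\varepsilon b\Lambda_t-\mu_t.$$

The event $\{t\in I_j\}$ is determined by the past. So the running product of the terms $\exp(\eta G_t(\pi))/F_t(\pi)$ over $t\in I_j$ is a nonnegative supermartingale. We apply Markov's inequality to its final value, with a union bound over $N$ policies and at most $T$ regimes. By (6), with probability at least $1-\delta$, for all $j$ and $\pi$,
$$\sum_{t\in I_j}y_t\ge\sum_{t\in I_j}G_t(\pi)-H/\varepsilon_j.$$

We average this inequality over the mixture that puts mass $\sigma=1-4\beta-2\varepsilon_j$ on $Q^\star$ and the rest on the null policy. The terms $\mu_t$ cancel, and $(1+\varepsilon_j)\sigma+\varepsilon_j\le1-4\beta$. Hence
$$\sum_{t\in I_j}r_t\ge(1-4\beta-3\varepsilon_j)\rho^\star|I_j|+\sum_{t\in I_j}\langle\boldsymbol\lambda_t,\boldsymbol c_t-b'\mathbf 1\rangle-2^jH.\tag{7}$$

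### A.3 Third Step: Conclusion

We have $4\beta+3\varepsilon_j\le1/2$ and $H\ge1/b\ge1$. The total reward at the end of regime $j$ is at most $4^jH+1$. Summing (7) up to regime $j$ and using (4),
$$4^jH+1\ge\rho^\star|I_j|/2-1/b-2^{j+1}H,\qquad\text{so that}\qquad\rho^\star|I_j|\le3\cdot4^jH.$$

Let $j^\star$ be the last regime. We sum (7) over all regimes and use this bound, inequality (5), and $\rho^\star\le1$. This gives
$$R_T\le4\beta\,\mathrm{OPT}+10H\sum_{j\le j^\star}2^j+1/b\le4\beta\,\mathrm{OPT}+21\cdot2^{j^\star}H.$$

We may assume $R_T>0$. If $j^\star>4$, then $4^{j^\star-1}H\le\sum_tr_t\le\mathrm{OPT}$, so the last term is at most $42\sqrt{H\,\mathrm{OPT}}$. If $j^\star=4$, we use $R_T\le\mathrm{OPT}$ and $\min\{\mathrm{OPT},336H\}\le19\sqrt{H\,\mathrm{OPT}}$. Substituting the value of $H$ proves Theorem 1. ∎

## B Detailed Proof of the Upper Bound of Theorem 3

The case $N=1$ is trivial, so let $N\ge2$. Set
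$$\rho=\frac VT,\quad z=\max\Bigl\{1,\frac VB\Bigr\},\quad L=\lceil\log_2T\rceil,\quad\beta=\sqrt{\frac{\ln(dT)}B},\quad\tau=\sqrt{\frac{z\ln N}{sV}},$$
and note that $W^2=zV$. We prove that
$$\mathfrak R(\Pi,T,B,V)\le141\,L^2\,W\sqrt{s\ln N}+3\beta V+1.\tag{8}$$
Since $\mathfrak R\le V$, we may assume $\beta\le1/3$ and $W\sqrt{s\ln N}\le V/2$. The latter gives $\tau s\le1/2$ and $1/\tau\le V/(2\ln2)\le T$.

In a sum over pairs $e$, the letter $x$ always denotes the context of $e$.

### B.1 First Step: Extracting a Star from Rarely Used Pairs

**Lemma 1.** *Let $\mathcal X$ be finite and $R>0$. Let $(\hat\pi,f)$ be random, where $\hat\pi\in\Pi$ and $f$ is a nonnegative function on pairs that vanishes outside $\hat\pi$ and satisfies $\sum_ef(e)\le R$. Let $\zeta(e)=\mathbb P(e\in\hat\pi)$, and let $\varphi\ge0$ satisfy $\sum_x\varphi(x)\le Rk$. Then, for every $\theta>0$,*
$$Y:=\sum_{e:\ \zeta(e)\le\theta}\min\bigl\{\mathbb E f(e),\ \theta\varphi(x)\bigr\}\le4\,\theta R\,s_\Pi(k).$$

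*Proof.* Set $y(\pi,e)=\alpha(e)\,\mathbb E\bigl[f(e)\mathbb 1\{\hat\pi=\pi\}\bigr]$. Here $\alpha(e)=0$ if $\zeta(e)>\theta$. Otherwise, $\alpha(e)\in[0,1]$ is chosen so that $\sum_\pi y(\pi,e)$ equals the term of $Y$ indexed by $e$. Then
$$\sum_ey(\pi,e)\le R\,\mathbb P(\hat\pi=\pi)\qquad\text{and}\qquad\sum_\pi y(\pi,e)\le\theta\varphi(x).$$

We run $k$ independent trials. A trial draws the context $x$ with probability $\varphi(x)/(Rk)$, and does nothing with the remaining probability. For each pair $e$ at the drawn context, it then selects at most one item $(\pi,e)$, choosing $\pi$ with probability $y(\pi,e)/(2\theta\varphi(x))$.

A trial thus selects $(\pi,e)$ with probability $y(\pi,e)/(2\theta Rk)$. Every selected item satisfies $e\in\pi$. The expected number of selected items, over all trials, is $Y/(2\theta R)$.

Delete a selected item $(\pi,e)$ if another trial selected an item $(\pi',e')$ with $e\in\pi'$. Given that a trial selected $(\pi,e)$, this has probability at most
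$$k\sum_{\pi'\ni e}\sum_{e'}\frac{y(\pi',e')}{2\theta Rk}\le\frac{\zeta(e)}{2\theta}\le\frac12.$$

Two items from the same trial have the same context and different actions, so neither policy contains the other's pair. The surviving items therefore form a star on at most $k$ contexts. Its expected size is at least $Y/(4\theta R)$. ∎

### B.2 Second Step: A Bayesian Problem and Its Hidden Policies

**Reduction to a finite game.** Merge the contexts at which the vectors $(\pi(x))_{\pi\in\Pi}$ coincide. This makes $\mathcal X$ finite, and changes neither $\mathrm{OPT}$ nor $s_\Pi$.

Next, round rewards down and costs up to a grid of mesh $\upsilon$. A policy that is feasible for the rounded costs is feasible for the true ones. The rounded instance has a value between $(\mathrm{OPT}-T\upsilon)B/(B+T\upsilon)$ and $\mathrm{OPT}$. Since (8) does not depend on $\upsilon$, it suffices to prove it when outcomes lie in a fixed finite set.

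There are then finitely many deterministic feasible adaptive policies, and randomized ones are mixtures of these. The minimax theorem applies to any bounded game in which one player has finitely many pure strategies. It is thus enough to bound the expected regret when the instance $M$ is drawn from a known, finitely supported prior on instances with $\mathrm{OPT}\le V$.

**Hidden policies.** Let $Q_M$ be an optimal mixture for $M$, so that $r_M(Q_M)\le\rho$. The *level* of $\pi$ is the least $j\ge0$ with $r_M(\pi)\le2^{j+1}\rho$. Since $\rho\ge1/T$, levels lie in $\{0,\dots,L-1\}$. By Markov's inequality, level $j$ has $Q_M$-mass at most $2^{-j}$.

Given $M$, draw $\hat\pi_0,\dots,\hat\pi_{L-1}$ independently of the interaction. The policy $\hat\pi_j$ equals each $\pi$ of level $j$ with probability $2^jQ_M(\pi)$, and the remaining probability goes to the null policy.

Fix a round $t$, and let $\mathbb P_t$ and $\mathbb E_t$ be conditional on the first $t-1$ rounds. Index the coordinates of an outcome $o$ by $i\in\{0,\dots,d\}$, with $i=0$ for the reward. Let $q_M(e,o)$ be $\nu_M(x)$ times the probability of $o$ at $e$, and let $m_M^i(e)=\sum_oo_i\,q_M(e,o)$. Define
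$$\bar\nu=\mathbb E_t\nu_M,\qquad m^i=\mathbb E_tm_M^i,\qquad\zeta_j(e)=\mathbb P_t(e\in\hat\pi_j),\qquad h_j^i(e)=\mathbb E_t\bigl[m_M^i(e)\,\mathbb 1\{e\in\hat\pi_j\}\bigr].$$
Let $\rho_t=\mathbb E_t\,r_M(Q_M)\le\rho$. The hidden policies are independent of the past given $M$. Therefore, for all $i\ge1$ and all $x$,
$$\sum_j2^{-j}\sum_eh_j^0(e)=\rho_t,\qquad\sum_j2^{-j}\sum_eh_j^i(e)\le b,\qquad\sum_j2^{-j}\sum_{a\ne a_{\rm null}}\zeta_j(x,a)\le1.\tag{9}$$

**Information.** A *rule* is a function $p\ge0$ on pairs with $\sum_ap(x,a)\le1$ for all $x$; the remaining probability goes to $a_{\rm null}$. Write $\langle p,g\rangle=\sum_ep(e)g(e)$. If $p$ is used in round $t$, coordinate $i$ of the outcome has conditional mean $\langle p,m^i\rangle$.

Define $\iota=\sum_j\iota_j$, where
$$\iota_j(e)=\sum_{\pi,o}\Bigl(\sqrt{\mathbb E_t[q_M(e,o)\mathbb 1\{\hat\pi_j=\pi\}]}-\sqrt{\mathbb E_t[q_M(e,o)]\ \mathbb P_t(\hat\pi_j=\pi)}\Bigr)^2.$$
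We have $\mathrm{KL}(P,P')\ge\sum(\sqrt P-\sqrt{P'})^2$. So $\langle p,\iota_j\rangle$ is at most the mutual information, under $\mathbb P_t$, between $\hat\pi_j$ and the observations of round $t$. By the chain rule, any adaptively chosen rules $p_1,\dots,p_T$ satisfy
$$\mathbb E\sum_{t\le T}\langle p_t,\iota\rangle\le L\ln N,\tag{10}$$
where $\iota$ is recomputed at each round.

Finally, multiply the term $(\pi,o)$ of $\iota_j(e)$ by $o_i\mathbb 1\{e\in\pi\}\in[0,1]$ and apply the reverse triangle inequality in $\ell^2$. This gives, for all $i\ge0$,
$$\Bigl(\sqrt{h_j^i(e)}-\sqrt{\zeta_j(e)\,m^i(e)}\Bigr)^2\le\iota_j(e).\tag{11}$$

### B.3 Third Step: A Rule for One Round

**Lemma 2.** *At every round, there is a rule $p$ such that $\langle p,m^i\rangle\le b$ for all $i\ge1$, and*
$$\langle p,m^0\rangle\ge\rho_t-\Gamma-\frac{13z}\tau\langle p,\iota\rangle,\qquad\text{where }\ \Gamma=128L^2\tau s\rho.$$

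*Proof.* Let $\omega(x)=\max_am^0(x,a)$. If $b\sum_x\omega(x)\ge\rho$, play a maximizing action with probability $b$. This rule costs at most $b$ and earns at least $\rho$.

Otherwise, since $\omega\le\bar\nu$,
$$\sum_x\omega(x)\le\kappa:=\min\{1,\rho/b\}=\frac{\rho}{bz}\le\rho k.$$
Set $\varphi=4(\omega+\kappa\bar\nu)$, so that $\sum_x\varphi(x)\le8\rho k$.

*Thresholding.* Define the following functions on pairs:
$$\theta_j=\max\{\zeta_j,\tau\},\qquad u_j=\tau/\theta_j,\qquad g_j=(\zeta_j-\tau)_+.$$
Then $g_j=(1-u_j)\zeta_j$ and $(1-u_j)/u_j=g_j/\tau$. For $A,A'\ge0$ and $u\in(0,1]$, convexity of the square gives
$$(1-u)A\le A'+\frac{1-u}u\bigl(\sqrt A-\sqrt{A'}\bigr)^2.$$
We apply this with $(A,A')=(\zeta_jm^i,h_j^i)$. We also apply it with $(A,A')=(h_j^0,\zeta_jm^0)$ and multiply the result by $1-u_j$. By (11),
$$g_jm^i\le h_j^i+g_j\iota_j/\tau\qquad\text{and}\qquad g_jm^0\ge(1-2u_j)h_j^0-g_j\iota_j/\tau.$$
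By (9), $g=\sum_j2^{-j}g_j$ is a rule, and for $i\ge1$,
$$\langle g,m^i\rangle\le b+\frac{\langle g,\iota\rangle}\tau,\qquad\langle g,m^0\rangle\ge\rho_t-\frac{\langle g,\iota\rangle}\tau-2\sum_j2^{-j}\langle u_j,h_j^0\rangle.\tag{12}$$

*The reward lost through thresholding.* Call $(j,e)$ *promising* if $h_j^0(e)>\theta_j(e)\varphi(x)$. Let $E$ be the set of pairs that are promising for some $j$. For a promising $(j,e)$, we have $h_j^0(e)>4\zeta_j(e)m^0(e)$, so (11) yields
$$\iota_j(e)\ge h_j^0(e)/4\ge\tau\bigl(\omega(x)+\kappa\bar\nu(x)\bigr).\tag{13}$$
The promising terms thus contribute at most $8\sum_{e\in E}\iota(e)$ to the last term of (12).

For the other terms, fix $j$. Since $\tau\le\theta_j\le1$, the pairs split into at most $L$ layers, each of the form $\theta/2\le\theta_j(e)\le\theta$. On such a layer, $\zeta_j\le\theta$ and $u_j\le2\tau/\theta$, and non-promising pairs satisfy $h_j^0\le\theta\varphi$.

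We apply Lemma 1 under $\mathbb P_t$, with $\hat\pi=\hat\pi_j$, with $f(e)=m_M^0(e)\mathbb 1\{e\in\hat\pi_j\}$, and with $R=8\cdot2^j\rho$. This is allowed because $\sum_ef(e)=r_M(\hat\pi_j)\le2^{j+1}\rho$. The layer contributes at most
$$2\cdot2^{-j}\cdot\frac{2\tau}\theta\cdot4\theta Rs=128\,\tau s\rho.$$
Summing over layers and levels,
$$2\sum_j2^{-j}\langle u_j,h_j^0\rangle\le\Gamma+8\sum_{e\in E}\iota(e).\tag{14}$$

*Exploring the promising pairs.* Every pair of $E$ belongs to some policy. So the number $n_x$ of pairs of $E$ at context $x$ is at most $s_\Pi(1)\le s\le1/(2\tau)$. Hence
$$g'(e)=\Bigl(1-\frac{\tau n_x}z\Bigr)g(e)+\frac\tau z\,\mathbb 1\{e\in E\}$$
is a rule, with $g'\ge g/2$ everywhere and $g'\ge\tau/z$ on $E$. Let $\mathcal I=\langle g',\iota\rangle/\tau$. By (13),
$$\frac{\langle g,\iota\rangle}\tau\le2\mathcal I\qquad\text{and}\qquad\tau\sum_{e\in E}\bigl(\omega(x)+\kappa\bar\nu(x)\bigr)\le\sum_{e\in E}\iota(e)\le z\mathcal I.\tag{15}$$
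We combine (12), (14) and (15) with $m^i(e)\le\bar\nu(x)$ and $m^0(e)\le\omega(x)$. This gives $\langle g',m^i\rangle\le b+\xi$ for $i\ge1$, and $\langle g',m^0\rangle\ge\rho_t-\Gamma-\xi'$, where
$$\xi=2\mathcal I+\frac\tau z\sum_{e\in E}\bar\nu(x),\qquad\xi'=10z\mathcal I+\tau\sum_{e\in E}\omega(x).$$
Since $\rho/b=\kappa z\le z$, inequality (15) also gives $(\rho/b)\xi+\xi'\le13z\mathcal I$.

*Rescaling.* Take $p=\alpha g'$ with $\alpha=b/(b+\xi)$. Its costs are at most $b$. As $1-\alpha=\alpha\xi/b$,
$$\rho_t-\langle p,m^0\rangle\le(1-\alpha)\rho+\alpha(\Gamma+\xi')\le\Gamma+13z\,\alpha\mathcal I.$$
Finally, $\alpha\mathcal I=\langle p,\iota\rangle/\tau$. ∎

### B.4 Fourth Step: Conclusion

First ignore the hard constraint, and play $(1-3\beta)p$ at each round, with $p$ given by Lemma 2. We have $\mathbb E\sum_t\rho_t=\mathbb E[\mathrm{OPT}]$. By Lemma 2 and (10), the expected regret is at most
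$$3\beta V+128L^2\tau sV+\frac{13zL\ln N}\tau\le3\beta V+141L^2W\sqrt{s\ln N}.$$

Each cost lies in $[0,1]$ and has conditional mean at most $(1-3\beta)b$. Therefore
$$\mathbb E\exp\Bigl(\beta\sum_tc_{t,i}\Bigr)\le\exp\bigl((\mathrm e^\beta-1)(1-3\beta)B\bigr)\le\exp\bigl(\beta(1-2\beta)B\bigr).$$
Since $\beta B\ge1$, the probability that some cumulative cost exceeds $B-1$ is at most
$$d\exp(\beta-2\beta^2B)\le d\exp(-\beta^2B)=1/T.$$
Switching to $a_{\rm null}$ when this happens makes the policy feasible, and loses at most $1$ in expectation. This proves (8). ∎

## C Lower Bounds: Proofs of Theorems 2 and 3

Throughout, $1\le B,V\le T/32$. In each construction, some pairs are *active* and all others have zero outcome.

Hiding a good pair is the idea behind the lower bounds of Badanidiyuru et al. (2013, 2014). Random advice was used for bandits with experts by Ito (2024), and by Chase et al. (2025) with an adaptive adversary. Our contexts must be i.i.d., which we handle by stopping the likelihood ratios.

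### C.1 Hiding One Policy Among Many

Fix $\varepsilon\in(0,1/2]$. An active pair is either *good* or *plain*, with the following outcomes. Only the first resource is consumed.

- If $2V\le B$, set $n=B$ and $\mu=V/B$. The cost is $1$. The reward is $\mathrm{Ber}(\mu)$ for a good pair and $\mathrm{Ber}((1-\varepsilon)\mu)$ for a plain one.
- If $2V>B$, set $n=4V$ and $\mu=B/(4V)$. The reward is $1/4$. The cost is $\mathrm{Ber}(\mu)$ for a good pair and $\mathrm{Ber}((1+\varepsilon)\mu)$ for a plain one.

In both cases, a good pair has mean reward $V/n$ and mean cost $B/n$. Also,
$$\mu\le1/2,\qquad n\mu\le2\min\{B,V\},\qquad\max\{B,V\}\le n\le4\max\{B,V\}.$$
By $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the good and plain laws is at most $4\mu\varepsilon^2$ in either direction.

Suppose that we are given $\nu$, a set of active pairs, and $\pi_1,\dots,\pi_m\in\Pi$, each of which plays an active pair with $\nu$-probability at least $n/T$. In instance $j\ge1$, the good pairs are the active pairs of $\pi_j$. In instance $0$, all active pairs are plain.

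Instance $j\ge1$ has $\mathrm{OPT}=V$ exactly. Indeed, mixing $\pi_j$ with the null policy achieves $V$, and no pair has a ratio of mean reward to mean cost above $V/B$.

Fix a feasible adaptive policy and $U\ge16$. Let $\ell_t(j)$ be the likelihood ratio of the first $t$ rounds, under instance $j$ against instance $0$. Let $\tau_j$ be the first $t$ with $\ell_t(j)>U$, or $\infty$ if there is none. Set
$$w_t(j)=\frac{\ell_{t-1}(j)\,\mathbb 1\{t\le\tau_j\}}m\le\frac Um,\qquad\Psi=\mathbb E_0\sum_{t\le T}\sum_{j\le m}w_t(j)\,\mathbb 1\{(x_t,a_t)\text{ is good in instance }j\}.$$

**Lemma 3.** *If, for some $G\ge4$, we have $\Psi\le n/G$ for all $\varepsilon$ and all feasible adaptive policies, then*
$$\mathfrak R(\Pi,T,B,V)\ge c\min\bigl\{V,\ W\sqrt{G\ln U}\bigr\}.$$

*Proof.* Each active play has mean cost at least $B/n$. So on every instance, the expected number of active plays is at most $n$. The same holds, conditionally, for the plays made after any stopping time.

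Let $A_j$ and $H_j$ be the expected numbers of active plays and of good plays in instance $j$. If $2V\le B$, the expected reward is $\mu((1-\varepsilon)A_j+\varepsilon H_j)$. If $2V>B$, it is $A_j/4$, and the budget forces $(1+\varepsilon)A_j-\varepsilon H_j\le n$. In both cases,
$$\mathbb E_j[R_T]\ge\tfrac23\,\varepsilon V(1-H_j/n).\tag{16}$$

Let $H_j'$ be the expected number of good plays in rounds $t\le\tau_j$, in instance $j$. By a change of measure, $\Psi$ is the average of the $H'_j$. By the first paragraph,
$$H_j\le H_j'+n\,\mathbb P_j(\tau_j\le T).$$

The divergence from instance $j$ to instance $0$, for the history stopped at $\min\{\tau_j,T\}$, is at most $4\mu\varepsilon^2H_j'$. Moreover, $\mathbb P_0(\tau_j\le T)\le1/U$ by the maximal inequality for nonnegative martingales. We use data processing and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$, as in Garivier et al. (2019), to get
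$$\mathbb P_j(\tau_j\le T)\le\frac{4\mu\varepsilon^2H_j'+\ln2}{\ln U}.$$

Take $\varepsilon=\min\bigl\{1/2,\sqrt{G\ln U/(16n\mu)}\bigr\}$. The average of these probabilities is then at most $1/2$, so the average of the $H_j$ is at most $3n/4$. By (16), some instance has regret at least $\varepsilon V/6$. We conclude with $V/\sqrt{n\mu}\ge W/\sqrt2$. ∎

### C.2 Two Elementary Bounds

The role of $\sqrt{(\ln d)/B}$ is known from online packing (Agrawal et al., 2014). We give a direct proof for our benchmark.

**Lemma 4.** *If $|\Pi|\ge3$, then $\mathfrak R\ge cV\min\{1,\sqrt{\ln(2d)/B}\}$ and $\mathfrak R\ge cW$.*

*Proof of the first bound.* Take a single active pair belonging to some policy, and let $\nu$ be the Dirac mass at its context. Its reward is $V/T$, and its $d$ costs are independent $\mathrm{Ber}(b)$ variables. Then $\mathrm{OPT}=V$.

Let $u=\frac12\min\{1,\sqrt{\ln(2d)/B}\}$ and $n_0=\lceil(1-u)T\rceil$. Draw the costs of the first $n_0$ plays in advance. The inequality of Slud (1977) states that for $b\le1/4$ and integers $l\in[n_0b,n_0]$,
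$$\mathbb P\bigl(\mathrm{Bin}(n_0,b)\ge l\bigr)\ge1-\Phi\Bigl(\frac{l-n_0b}{\sqrt{n_0b(1-b)}}\Bigr),$$
where $\Phi$ is the standard normal distribution function.

For $l=\lfloor B\rfloor+1$, we have $l-n_0b\le uB+1$ and $n_0b(1-b)\ge B/4$. So these $n_0$ costs exceed $B$ on a given resource with probability at least $1-\Phi(\sqrt{\ln(2d)}+2)\ge c/d$. With probability bounded away from zero, this happens for some resource. A feasible policy then makes fewer than $(1-u)T$ active plays. Its reward never exceeds $V$, so its regret is at least $cuV$.

*Proof of the second bound.* If $2V>B$, it follows from the first bound. So let $2V\le B$.

There are two distinct non-null policies. We may name them $\pi,\pi'$ so that there are pairs $e\in\pi\setminus\pi'$ and $e'\in\pi'$. These two pairs are active, with the outcomes of Appendix C.1. If their contexts differ, $\nu$ gives mass $b$ to that of $e'$ and $1-b$ to that of $e$. Otherwise, $\nu$ is the Dirac mass at their common context.

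In instance 1 only $e'$ is good, and $\mathrm{OPT}=V$. In instance 2 only $e$ is good, and mixing $\pi$ with the null policy shows that $(1-\varepsilon/4)V\le\mathrm{OPT}\le V$. Let $Bf_1$ and $Bf_2$ be the expected numbers of plays of $e$ in the two instances. The regrets are at least $\varepsilon Vf_1$ and $\varepsilon V(3/4-f_2)$, respectively.

There are at most $B$ active plays, so the divergence between the two histories is at most $4V\varepsilon^2$. For $\varepsilon=1/(6\sqrt V)$, Pinsker's inequality gives $|f_1-f_2|\le1/4$. One of the two regrets is thus at least $\varepsilon V/4=\sqrt V/24=W/24$. ∎

### C.3 Lower Bound of Theorem 3

This argument does not use finiteness of $\Pi$. Lemma 4 provides the term in $d$, and also the term $W\sqrt s$ when $s<512$. So let $s\ge512$.

Set $k'=\lfloor T/n\rfloor\ge1$. Then $k\le8k'$, so by (3) there is a star of size $m\ge s/8\ge64$ on at most $k'$ contexts. Let its pairs be the active ones, and let $\nu$ be uniform on its contexts. Each policy of the star plays its own pair with probability at least $1/k'\ge n/T$.

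Each active pair is good in exactly one instance. With $U=16$, it follows that $\Psi\le16n/m$. Lemma 3 with $G=m/16$ gives $\mathfrak R\ge c\min\{V,W\sqrt s\}$. ∎

### C.4 Proof of Theorem 2

For the upper bound, use Theorem 1 with $\delta=1/T$, together with $\ln T\le\ln N$ and $V\sqrt{(\ln T)/B}\le\sqrt{(V/B)\,T\ln N}$.

For the lower bound, let $q=n/T$ and $J=K/q$, so that $8\le J\le KT$. Let $m=N-1\ge(KT)^4$. Take $\mathcal X=\mathcal A^m$, and let $\pi_j(x)$ be the $j$-th coordinate of $x$. The class consists of $\pi_1,\dots,\pi_m$ and the null policy.

Under $\nu$, the coordinates are independent. Each equals $a_{\rm null}$ with probability $1-q$, and any given ordinary action with probability $1/J$. All pairs are active. We take $U=m^{1/4}\ge16$, so that $m/U\ge J^3$.

The weights $w_t$ are determined before $x_t$ is drawn. For an ordinary action $a$, write
$$\sum_jw_t(j)\,\mathbb 1\{\pi_j(x_t)=a\}=\frac1J\sum_jw_t(j)+\xi_{t,a}.$$
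Given the past, $\xi_{t,a}$ is centered, with variance at most $\sum_jw_t(j)^2/J$. Since $w_t(j)\le U/m$ and $\mathbb E_0\sum_jw_t(j)\le1$,
$$\mathbb E_0\max_a|\xi_{t,a}|\le\Bigl(\sum_a\mathbb E_0\,\xi_{t,a}^2\Bigr)^{1/2}\le\sqrt{qU/m}.$$

By a change of measure, $\mathbb E_0\sum_{t,j}w_t(j)\mathbb 1\{a_t\ne a_{\rm null}\}$ is at most the average of the $A_j$, hence at most $n$. Using $T=n/q$ and $1/q\le J$, we get
$$\Psi\le\frac nJ+n\sqrt{\frac U{qm}}\le\frac{2n}J.$$

Lemma 3 with $G=J/2$ yields $\mathfrak R\ge c\min\{V,W\sqrt{J\ln N}\}$, and $W^2J\ge KTV/(4B)$. Lemma 4 provides the term in $d$. ∎

## D Details for Infinite Classes: Proof of Theorem 4

The lower bound of Theorem 3 was proved for arbitrary classes in Appendix C.3.

**Upper bound when $D<\infty$.** As in Beygelzimer et al. (2011), we use past contexts to build a finite cover of $\Pi$. We rely on two classical facts.

- The class has at most $n^D(K+1)^{2D}$ distinct restrictions to $n$ contexts (Natarajan, 1989).
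- Suppose that a family of sets has at most $S$ traces on any $2n$ points, and let $\Delta\ge8$. Then $n$ i.i.d. points miss some member of measure above $\Delta/n$ with probability at most $2S\,2^{-\Delta/2}$ (Blumer et al., 1989).

Apply these facts to the sets $\{x:\pi(x)\ne\pi'(x)\}$, with $\Delta=CD\ln(KT)$. For each $n\le T$, with probability at least $1-1/T$, any two policies that agree on $x_1,\dots,x_n$ disagree with $\nu$-probability at most $\Delta/n$.

Let $\rho$ and $z$ be as in Appendix B. Play $a_{\rm null}$ in round 1, and split the other rounds into the epochs $\{2^l+1,\dots,\min(2^{l+1},T)\}$ for $l\ge0$. Consider an epoch of length $n$. The contexts $x_1,\dots,x_n$ are observed before it starts.

If $n\min\{b,\rho\}<1$, play $a_{\rm null}$ throughout the epoch. This loses at most $n\rho\le z\le W$.

Otherwise, let $\hat\Pi\subseteq\Pi$ consist of the null policy and one representative of each restriction to $x_1,\dots,x_n$. Run the policy of Theorem 3 for $\hat\Pi$, with horizon $n$, budget $nb$, and value bound $n\rho$. The number $k$ is unchanged, $s_{\hat\Pi}(k)\le s_\Pi(k)$, and $\ln|\hat\Pi|\le CD\ln(KT)$. The budgets of the epochs sum to at most $B$.

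On the event above, replacing each policy of a mixture by its representative changes its mean reward and costs by at most $\Delta/n$. Scaling the mixture by $b/(b+\Delta/n)$ restores the constraints. The value of $\hat\Pi$ over the epoch thus falls short of $(n/T)\,\mathrm{OPT}$ by at most
$$\min\bigl\{V,\ \Delta(1+\rho/b)\bigr\}\le\sqrt{2z\Delta V}=W\sqrt{2\Delta}.$$
The complementary event costs at most $1$ in expectation. Summing over the $O(\ln T)$ epochs gives the stated upper bound.

**The three rates.** If $s_\Pi(\infty)<\infty$, then $D<\infty$ and $1\le s_\Pi(k)\le s_\Pi(\infty)$. This gives the first line of the table.

If $s_\Pi(\infty)=\infty$ and $D<\infty$, then $k\le s_\Pi(k)\le Kk$ by (3). Since $W\sqrt k$ is of order $\sqrt{TV/B}$, this gives the second line.

If $D=\infty$, take for any $m$ a shattered set indexed by $\{0,1\}^m$. At each of its contexts, declare active one ordinary action among the two assigned to it. By shattering, some $\pi_j\in\Pi$ plays the active action exactly at the contexts whose $j$-th coordinate is $1$. This reproduces the construction of Appendix C.4 with one active action per context. For all large $m$, we therefore have
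$$\mathfrak R\ge c\min\Bigl\{V,\sqrt{(V/B)\,T\ln m}\Bigr\}.$$
Letting $m\to\infty$ gives $\mathfrak R\ge cV$, which is the third line. ∎
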